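# Identical gumball machines with a large mean: the best machine has three values

Claude

*Autonomous unpublished manuscript*

**Abstract**
Take $n\ge2$ independent, identically distributed, non-negative integer valued random variables with integer mean $\mu$. How small can the probability be that their sum is at most $n\mu$? For $\mu=1$ this is the identically distributed case of Feige's gumball problem, and a two-valued distribution is optimal. We prove that for every $\mu\ge100$ and every $n\ge2$, each optimal distribution takes exactly the three values $0,\mu,\mu+1$. In that range we give a closed formula for the minimum, which is exact for $n\le\mu+1$ and correct to within $7^{-\mu}$ for all larger $n$. The minimum has order $\min(n,\log\mu)/\mu$, whereas the sharp bounds without integer values, or without identical distributions, are below $1/\mu$. For $n=2$ we solve the problem for every integer mean, and the third value first appears at $\mu=5$.

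## Introduction

Fix integers $n\ge2$ and $\mu\ge1$. A *machine* is a distribution on the non-negative integers with mean $\mu$. Let $X_1,\dots,X_n$ be independent outputs of $n$ copies of one machine. The player wins if $\sum X_i>n\mu$. Let $L(n,\mu)$ be the infimum of the losing probability $P(\sum X_i\le n\mu)$ over all machines, and call a machine *optimal* if it attains this value.

Elton [3] studied the case $\mu=1$, which comes from a problem of Feige [4]. He showed that if the machines may differ, two values per machine are enough. He then showed that the best identical two-valued machines are *jackpots*, paying $n\mu+1$ with probability $\mu/(n\mu+1)$ and nothing otherwise (see also [2]).

The reduction to two values rests on linearity in each of the $n$ distributions separately. It does not apply as it stands to identical machines, where the losing probability is a polynomial of degree $n$ in the common distribution. For $\mu=1$ this does no harm, since Feige's conjecture has now been proved [5, 11], using a theorem of Vlassis and Thomas [12]. We ask how far the reduction and the jackpot survive for larger means.

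The best available lower bounds for $L(n,\mu)$ each ignore one of the two hypotheses.

* If the machines may differ, Ling's proof of Samuels' conjecture [7] shows that the minimum is $1/(\mu+1)$ for $\mu\ge2$. One machine pays $0$ or $\mu+1$ and the others are constant.
* If the machines are identical but may pay fractions, Chi, Sun and Wang [1] show that the minimum of $P(\sum X_i<n\mu+1)$ is
$$\min\left\{\Big(1-\frac{\mu}{n\mu+1}\Big)^n,\ 1-\Big(\frac{n\mu}{n\mu+1}\Big)^n\right\}.$$
This was conjectured in [8], and the case $n=2$ goes back to [6]. For $\mu\le2$ the first term is the minimum, so the jackpot is optimal in our problem too. The second term comes from the values $0$ and $\mu+1/n$, and is less than $1/\mu$.

We show that the two hypotheses together give a different answer. Throughout, put
$$N=n-1,\qquad \ell=\log(\mu+1),\qquad \theta=1-(\mu+1)^{-1/N},\qquad p^*=\frac{\mu}{\mu+1}\Big(\frac{\mu}{\mu+\theta}\Big)^{N}.$$
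For $\mu\ge100$ and every $n\ge2$, Theorem 2 says that all optimal machines have support $\{0,\mu,\mu+1\}$, and that
$$1-p^*-7^{-\mu}\le L(n,\mu)\le 1-p^*,$$
with equality on the right when $n\le\mu+1$. So the reduction to two values fails for every $n$. Both bounds above are also improved, by a factor of order $\min(n,\log\mu)$, and this improvement is the best possible. For $\mu=100$ those bounds are below $0.01$, while $L(n,100)$ is about $0.0196$ for $n=2$ and about $0.0546$ for large $n$. Theorem 1 settles $n=2$ for all $\mu$. We do not settle the cases with $n\ge3$ and $3\le\mu\le99$.

Our starting point, Lemma 2, is a Lagrange condition of the kind used by Mattner [9] and Meester [10]. Meester found three-point extremal distributions for two real summands confined to $[0,1]$, where the third point comes from the bounded range. Chi, Sun and Wang also use such a condition to open a gap in the support of a maximizer, as we do in Lemma 3.

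The only outside result needed in the proofs is Ling's [7, Corollary 1.3]: a sum of independent non-negative variables with means at most 1 is less than its own mean plus $d>0$ with probability at least $\min\{d/(1+d),1/e\}$. Take $d=1/(e-1)$ and rescale. If $Z_1,\dots,Z_m$ are independent, $Z_i\ge-a$ and $EZ_i\le\gamma$, where $a>0$ and $\gamma\ge0$, this gives
$$P\Big(\sum_{i=1}^m Z_i<m\gamma+\frac{a+\gamma}{e-1}\Big)\ge\frac1e. \tag{1}$$

## Three-valued machines and a condition for optimality

For $0\le w\le1$, let $M_w$ be the machine with
$$P(X=0)=\frac{w}{\mu+w},\qquad P(X=\mu)=\frac{\mu(1-w)}{\mu+w},\qquad P(X=\mu+1)=\frac{\mu w}{\mu+w}.$$
These are all the machines with values in $\{0,\mu,\mu+1\}$. The probability of winning with no zero output is
$$G(w)=\Big(\frac{\mu}{\mu+w}\Big)^n\big(1-(1-w)^n\big).$$
To win despite a zero, at least $\mu+1$ other outputs must equal $\mu+1$. So $G(w)$ is the whole winning probability when $n\le\mu+1$.

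**Lemma 1.** $G$ has its unique maximum at $w=\theta$. Also $N\theta\le\ell$ and $G(\theta)=p^*\ge e^{-(1+\ell)/\mu}$.

Proof: We have $G'(w)=n\mu^n(\mu+w)^{-n-1}\big((\mu+1)(1-w)^N-1\big)$, which changes sign only at $\theta$. There $1-(1-\theta)^n=(\mu+\theta)/(\mu+1)$, so $G(\theta)=p^*$. Finally $\theta=1-e^{-\ell/N}\le\ell/N$, and $1+x\le e^x$ gives $p^*\ge e^{-(1+N\theta)/\mu}$. □

It is convenient to center the outputs. Write
$$Y_i=X_i-\mu,\qquad S=Y_1+\dots+Y_n,\qquad T=Y_1+\dots+Y_N,$$
and let $Y$ denote any one of the $Y_i$. From now on an *atom* is a value that $Y$ takes with positive probability.

**Lemma 2.** Optimal machines exist. For an optimal machine put $p=P(S>0)$ and $q=1-p$. Then all atoms lie in $I=\{-\mu,\dots,N\mu+1\}$, and there is a number $b$ with $0<b\le p/\mu$ such that
$$P(T>-y)\le p+by\quad\text{for all } y\in I,\quad\text{with equality at every atom.} \tag{2}$$
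In particular $bc\le q$ for every positive atom $c$.

Proof: For the moment allow any mean at most $\mu$. Replacing $X_i$ by $\min(X_i,n\mu+1)$ does not change the winning probability, so by compactness its maximum $p$ is attained. We have $q>0$ because $P(X_1\le\mu)>0$.

A maximizer must have mean exactly $\mu$. Otherwise we could mix in a small mass $\kappa$ at $n\mu+1$, which multiplies $q$ by $(1-\kappa)^n$. So the maximizers are precisely the optimal machines. They have no value above $n\mu+1$, since truncation would give a maximizer of smaller mean.

Put $\varphi(y)=P(T>-y)$, so that $E\varphi(Y)=p$. Let $Q$ be a distribution on $I$ with mean zero, and mix it into the distribution of $Y$ with weight $\kappa$. The derivative of the winning probability at $\kappa=0$ is $n(\int\varphi\,dQ-p)$, which cannot be positive. Hence the least concave majorant of $\varphi$ on $I$ takes the value $p$ at the interior point $0$.

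A supporting line at $0$ gives the inequality in (2). Equality holds at the atoms because both sides have expectation $p$. Finally, $\varphi(N\mu+1)=1$ gives $b>0$, and $\varphi(-\mu)\ge0$ gives $b\le p/\mu$. □

By Lemma 1, $p\ge p^*>0$, so an optimal machine has both a positive and a negative atom. We write $-A$ for its smallest atom.

**Theorem 1.** For every integer $\mu\ge1$,
$$L(2,\mu)=\min\left\{\frac2{\mu+2},\ \Big(\frac{\mu+1}{2\mu+1}\Big)^2\right\}.$$
The unique optimal machine is the jackpot if $\mu\le4$, and $M_\theta$ if $\mu\ge5$.

Proof: Here $T=Y_1$ and $p^*=\mu/(\mu+2)$. Take an optimal machine, and let $c$ be its largest atom.

Suppose $c>A$. Then (2) at $c$ gives $q=bc$, and (2) at $-A$ gives $P(Y>A)=1-b(A+c)$. Markov's inequality for $Y+A$ gives $P(Y>A)\le A/(2A+1)$. Therefore
$$q\ge\frac{c}{A+c}\cdot\frac{A+1}{2A+1}\ge\Big(\frac{A+1}{2A+1}\Big)^2\ge\Big(\frac{\mu+1}{2\mu+1}\Big)^2.$$
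The last expression is the losing probability of the jackpot, so equality holds throughout. This forces $A=\mu$ and equality in Markov's inequality, so the machine is the jackpot.

Suppose $c\le A$. Then (2) at $-A$ gives $p=bA$, so $A=\mu$ and $b=p/\mu$. At $c$ it gives $p(1+c/\mu)=P(Y>-c)<1$, and since $p\ge p^*$ we get $c=1$. Any negative atom $-a$ now satisfies $p-ba=P(Y>a)=0$, so $a=\mu$. The machine is therefore some $M_w$, and $w=\theta$ by Lemma 1.

It remains to compare the two candidates. $M_\theta$ is strictly better when $\mu^2-4\mu-3>0$, that is for $\mu\ge5$, and strictly worse for $\mu\le4$. □

Remark: For $\mu=5$ the optimal machine pays $0,5,6$ with probabilities $1/7,1/7,5/7$. Two copies win with probability $5/7$, against $85/121$ for two jackpots.

## Reduction to three-valued random variables

For the rest of the proof, let $\mu\ge100$ and fix an optimal machine, with $p,q,b$ as in Lemma 2. Lemma 1 gives
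$$q\le\frac{1+\ell}{\mu}\qquad\text{and}\qquad q\le1-e^{-(1+\ell)/\mu}<0.055. \tag{3}$$
Ratios such as $(1+\ell)/\mu$ and $(1+\ell)^2/\mu$ decrease with $\mu$ in this range. We bound them by their values at $\mu=100$, where $\ell<4.616$.

We first show that every negative atom is either near $0$ or near $-\mu$. The main step is to exclude the first kind. After that the remaining values are easy to identify.

Call a negative atom $-a$ *shallow* if $ba<0.13$, and *deep* if $ba>0.929$. Put
$$\pi=P(Y\text{ is deep}),\qquad \eta=p-b\mu,\qquad \varepsilon=P(bT>-q\text{ and one of }Y_1,\dots,Y_N\text{ is deep}).$$

**Lemma 3.** Every negative atom is shallow or deep. The atom $-A$ is deep, so $b>0.929/\mu$. Moreover $0\le\eta\le0.016$ and $\varepsilon\le0.071/\mu$, and $\eta=\varepsilon=0$ if $Nq\le0.929$.

Proof: Let $V=ES^2$ and $v=b^2V$. Write $S_+$ and $S_-$ for the positive and negative parts of $S$. By (2),
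$$ES_-=ES_+=nE\big[Y(p+bY)\big]=bV.$$
The Cauchy–Schwarz inequality gives $E(S_-^2)\ge(bV)^2/q$, and therefore $b^2E(S_+^2)\le v-v^2/q$. If $T'$ is any partial sum of $S$, possibly empty, then $E(T_+'^{\,2})\le E(S_+^2)$ by Jensen's inequality. Hence
$$P(bT'>x)\le\frac{v-v^2/q}{x^2}\le\frac q{4x^2}\qquad(x>0). \tag{4}$$

Let $-a$ be a negative atom and put $x=ba$. Then $p-x=P(T>a)$, so (3) and (4) give $x^2(0.945-x)\le0.01375$. The left side is unimodal for $x\ge0$, and it exceeds $0.01375$ at both $x=0.13$ and $x=0.929$. So $-a$ is shallow or deep.

By (1) with $\gamma=0$ we have $P(T>A)\le1-1/e$. Thus $bA=p-P(T>A)\ge1/e-q>0.13$, and $-A$ is deep. It follows that
$$0\le\eta\le p-bA=P(T>A)\le\frac{q}{4(0.929)^2}\le0.016.$$

If $Y_i$ is deep and $bT>-q$, then $b(T-Y_i)>0.874$. Also $N\pi(0.929)^2\le v$. A union bound and (4) give
$$\varepsilon\le\frac{v^2(1-v/q)}{(0.929\cdot0.874)^2}\le\frac{4q^2/27}{(0.929\cdot0.874)^2}\le0.225\,\frac{(1+\ell)^2}{\mu^2}\le\frac{0.071}\mu.$$

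Finally suppose $Nq\le0.929$. Since $bY_i\le q$, we have $bT\le0.929<bA$, so $P(T>A)=0$ and $\eta=0$. If one term of $T$ is deep, then $bT<(N-1)q-0.929\le-q$, so $\varepsilon=0$. □

Let $W$ have the distribution of $Y$ conditioned on not being deep. Put $w=EW$ and $\rho=(1-\pi)^N$, and let $U$ be a sum of $N$ independent copies of $W$. Since $EY=0$, we have $0<(1-\pi)w\le\pi\mu$. Therefore
$$w>0,\qquad \rho\le\Big(\frac\mu{\mu+w}\Big)^N. \tag{5}$$
Splitting according to whether a deep value occurs gives
$$P(T>x)\le\rho\,P(U>x)+\varepsilon\qquad(x\ge-q/b). \tag{6}$$

The next lemma shows that a shallow atom would force the lower tail of $U$ to be very thin.

**Lemma 4.** We have $w<1$ and $Nw\le\ell+0.1$. There is a number $s$ with $0\le s\le\ell+0.1$ such that
$$(1-w)^N\ge\frac{0.88\,e^s}{\mu+1}, \tag{7}$$
and such that every shallow atom $-a$ satisfies
$$P(U\le a)\le\frac{1+a+s}{\mu}. \tag{8}$$

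Proof: For a positive atom $c$, (2) and (6) give $p+b\le P(T>-c)\le\rho+\varepsilon$. Since $b>\varepsilon$, we get $\rho>p>0.945$. Define $\delta$ and $s$ by
$$\delta=\frac{\mu\varepsilon+\eta}{\rho},\qquad \frac p\rho=\frac{\mu-s+\delta}{\mu+1}.$$
Lemma 3 gives $0\le\delta<0.0921$. Because $\mu(p+b)=(\mu+1)p-\eta$, the inequality $p+b\le\rho+\varepsilon$ says exactly that $s\ge0$.

For a shallow atom $-a$, (2) and (6) give $\rho P(U\le a)\le\rho-p+ba+\varepsilon$. We have $b/\rho\le1/\mu$ and $\varepsilon/\rho\le\delta/\mu$, so
$$P(U\le a)\le\frac{1+s-\delta}{\mu+1}+\frac a\mu+\frac\delta\mu,$$
which implies (8).

Now put $u=N(\theta-w)$. From $p\ge p^*$, (5) and Bernoulli's inequality,
$$\frac{\mu-s+\delta}{\mu+1}\ge\frac\mu{\mu+1}\Big(\frac{\mu+w}{\mu+\theta}\Big)^N\ge\frac\mu{\mu+1}\Big(1-\frac u{\mu+\theta}\Big).$$
Hence
$$u\ge(1+\theta/\mu)(s-\delta)\ge s-1.01\,\delta\ge s-0.094.$$
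Since $u=N\theta-Nw$ and $N\theta\le\ell$, both $Nw$ and $s$ are at most $\ell+0.1$.

If $u\ge0$, then $w\le\theta<1$ and
$$(1-w)^N\ge(1-\theta)^Ne^u\ge\frac{e^{s-0.094}}{\mu+1}.$$

If $u<0$, then $\delta>0$, so $Nq>0.929$ by Lemma 3. By (3), $N\ge17$ and $\ell/N<\ell(1+\ell)/(0.929\mu)<0.28$. Thus $\theta<1-e^{-0.28}<0.2443$ and $w\le\theta+0.094/17<1/4$. On $[0,1/4]$ the slope of $-\log(1-x)$ is at most $4/3$, so
$$(1-w)^N\ge(1-\theta)^Ne^{4u/3}\ge\frac{e^{s-0.126}}{\mu+1}.$$
As $e^{-0.126}>0.88$, (7) holds in both cases. □

To contradict (8) we need a lower bound at a level that may lie well below the mean of $U$. For $0<y\le1$ put
$$g(y)=\min\big\{\sqrt y,\ y(1+\log(1/y))\big\}.$$
The ratio $g(y)/y$ is non-increasing. The ratio $g(y)/\sqrt y$ is non-decreasing, because $\sqrt y\,(1+\log(1/y))$ increases on $(0,1/e]$ and is at least 1 on $[1/e,1]$.

**Lemma 5.** Let $N\ge2$ and $a\ge1$ be integers. Let $U$ be a sum of $N$ independent copies of any integer valued $W\ge-a$ with mean $w\in(0,1)$. Then
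$$P(U\le a)\ge\frac{g(y)}e,\qquad\text{where } y=\min\{1,\ 2^{a/2}(1-w)^N\}.$$

Proof: Put $\gamma=1-2^{-a/(2N)}$, so that $\gamma\le a(1-2^{-1/(2N)})$. We claim that
$$\big((e-1)N+1\big)\gamma\le(e-2)a.$$
For $N=2$ this follows from $(2e-1)(1-2^{-1/4})<0.706$. For $N\ge3$ it follows from $(e-2/3)(\log2)/2<0.712$.

The claim says that $N\gamma+(a+\gamma)/(e-1)\le a$. So (1) has the following consequence.

$(*)$ A sum of at most $N$ independent integer valued variables, each at least $-a$ and with mean at most $\gamma$, is at most $a-1$ with probability at least $1/e$.

If $w\le\gamma$, this proves the lemma. Suppose $w>\gamma$. Remove the same fraction of the mass at every positive value of $W$, and renormalize. Since $w<1$ we have $P(W\le0)>0$. So as the fraction goes from 0 to 1, the mean moves continuously from $w$ to a value at most 0. Stop when it equals $\gamma$, and call the resulting variable $Z$.

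We can now generate $W$ as a mixture. With some probability $\alpha$ it is an *extra* value equal to 1. With some probability $\beta$ it is an extra value at least 2. Otherwise it is a copy of $Z$. Taking means gives $w\ge(1-\alpha-\beta)\gamma+\alpha+2\beta$, and therefore
$$\alpha+2\beta\le\omega:=\frac{w-\gamma}{1-\gamma},\qquad\text{where }(1-\omega)^N=2^{a/2}(1-w)^N=y.$$

Consider the event that the $N$ draws contain either no extra value, or exactly one, equal to 1. Given this event, $(*)$ shows that $U\le a$ with probability at least $1/e$. The event has probability
$$(1-\alpha-\beta)^{N-1}\big(1+(N-1)\alpha-\beta\big).$$
This is positive and log-concave on the triangle $\alpha,\beta\ge0$, $\alpha+2\beta\le\omega$, so its minimum is at a vertex. The values at the three vertices are
$$1,\qquad \Big(1-\frac\omega2\Big)^N\ge\sqrt y,\qquad y\Big(1+\frac{N\omega}{1-\omega}\Big)\ge y\big(1+\log(1/y)\big).$$
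Each is at least $g(y)$. □

**Lemma 6.** There are no shallow atoms.

Proof: Suppose there are, and let $-a$ be the smallest one, so that $W\ge-a$. We have $a<0.13/b<0.14\mu$, so (8) gives
$$P(U\le a)<0.14+\frac{1.1+\ell}\mu<0.2.$$
If $N=1$, Markov's inequality for $W+a$ gives $P(U>a)\le(a+w)/(2a+1)<2/3$, a contradiction. So let $N\ge2$.

Put $y_j=0.88\cdot2^{j/2}/(\mu+1)$. By (7) and Lemma 5,
$$P(U\le a)\ge e^{-1}g\big(\min\{1,y_ae^s\}\big).$$
Since $1/e>0.2$, we must have $y_ae^s<1$.

We claim that $\mu\,g(y_j)/e>1+j$ for every $j\ge1$ with $y_j\le1$. For fixed $j\le5$ the left side increases with $\mu$, because $g(y)/y$ is non-increasing. At $\mu=100$ its values, rounded down, are as follows.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $100\,g(y_j)/e$ | 2.44 | 3.23 | 4.26 | 5.58 | 7.27 |

Each further step in $j$ multiplies $g(y_j)$ by at least $2^{1/4}>7/6$, because $g(y)/\sqrt y$ is non-decreasing. It multiplies $1+j$ by at most $7/6$. This proves the claim.

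Using the monotonicity of $g(y)/\sqrt y$ once more,
$$P(U\le a)\ge\frac{e^{s/2}g(y_a)}e>\Big(1+\frac s2\Big)\frac{1+a}\mu\ge\frac{1+a+s}\mu,$$
which contradicts (8). □

**Theorem 2.** Let $\mu\ge100$ and $n\ge2$ be integers. Every optimal machine is $M_w$ for some $0<w<1$, and so takes exactly the three values $0,\mu,\mu+1$.

If $n\le\mu+1$, then $M_\theta$ is the only optimal machine, and
$$L(n,\mu)=1-\frac{\mu}{\mu+1}\left(\frac{\mu}{\mu+1-(\mu+1)^{-1/(n-1)}}\right)^{n-1}=1-p^*.$$
If $n>\mu+1$, then $1-p^*-7^{-\mu}\le L(n,\mu)\le1-p^*$.

Proof: By Lemmas 3 and 6, every negative atom is deep. Suppose $c\ge2$ is an atom. Using (2) at $c$ and at $1$,
$$P(-c<T\le-1)\ge b(c-1)\ge b.$$
On this event some term of $T$ is deep, and $bT>-bc\ge-q$. So its probability is at most $\varepsilon<b$, a contradiction. Thus $W$ takes only the values 0 and 1. It takes both, since $0<w<1$, and $P(Y=1)\le w$.

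Among $m$ independent trials with success probability at most $w$, the chance of at least $j$ successes is at most
$$\binom mjw^j\le\Big(\frac{emw}j\Big)^j. \tag{9}$$
Let $-a$ be a negative atom. It is deep, so $a>0.929\mu$. By (2), (9) and Lemma 4,
$$p\Big(1-\frac a\mu\Big)\le p-ba=P(T>a)\le\Big(\frac{e(\ell+0.1)}{a+1}\Big)^{a+1}\le2^{-0.929\mu}<\frac p\mu.$$
Hence $a=\mu$, and the machine is $M_w$.

If $n\le\mu+1$, then $p=G(w)$, and Lemma 1 gives $w=\theta$ and $p=p^*$.

If $n>\mu+1$, then $p-G(w)$ is at most the probability that at least $\mu+1$ of the $Y_i$ equal 1. Here $nw\le1.01\,Nw\le1.01(\ell+0.1)$, so $enw/(\mu+1)<1/7$. By (9) and Lemma 1,
$$p^*\le p\le G(w)+7^{-\mu}\le p^*+7^{-\mu}.\qquad\square$$

Remark: Expanding $\log p^*$ shows that, uniformly in $n\ge2$,
$$L(n,\mu)=\Big(1+O\Big(\frac{\log\mu}\mu\Big)\Big)\frac{1+N\theta}\mu.$$
The quantity $N\theta=N(1-e^{-\ell/N})$ lies between $(1-1/e)\min(N,\ell)$ and $\min(N,\ell)$. This gives the order $\min(n,\log\mu)/\mu$. As $\mu\to\infty$, we get $L(n,\mu)\sim n/\mu$ for fixed $n$, and $L(n,\mu)\sim(\log\mu)/\mu$ when $n/\log\mu\to\infty$.

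Remark: The number 100 comes from the estimates, but some restriction on $\mu$ is necessary by Theorem 1. As $n\to\infty$, $p^*$ tends to $\mu(\mu+1)^{-1-1/\mu}$, while the jackpot's winning probability tends to $1-1/e$. So for every $\mu\ge7$ the jackpot fails to be optimal once $n$ is large. We expect that for all $n$ and $\mu$ either the jackpot or some $M_w$ is optimal, but we have no proof for $n\ge3$ and $3\le\mu\le99$.

## References

[1] Chi, C., Sun, S. and Wang, Y. (2026). A proof of the Erdős matching conjecture for large matchings via sharp tail probability for sums of i.i.d. nonnegative random variables. arXiv:2610.16203.

[2] Egozcue, M. and Fuentes García, L. (2025). A short proof of Feige's conjecture for identically distributed random variables. arXiv:2509.19949.

[3] Elton, J. H. (2009). Notes on Feige's gumball machines problem. arXiv:0908.3528.

[4] Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* **35** 964–984.

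[5] Fu, W., Han, Y., Wang, G., Yan, J., Zhang, P. and Zhou, Z. (2026). Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980.

[6] Hoeffding, W. and Shrikhande, S. S. (1955). Bounds for the distribution function of a sum of independent, identically distributed random variables. *Ann. Math. Statist.* **26** 439–449.

[7] Ling, Z. (2026). On Samuels' conjecture. arXiv:2608.18392.

[8] Łuczak, T., Mieczkowska, K. and Šileikis, M. (2017). On maximal tail probability of sums of nonnegative, independent and identically distributed random variables. *Statist. Probab. Lett.* **129** 12–16.

[9] Mattner, L. (1992). Extremal problems for probability distributions: a general method and some examples. In *Stochastic Inequalities*, IMS Lecture Notes Monogr. Ser. **22** 274–283.

[10] Meester, L. E. (2008). Extremal distributions for tail probabilities of sums of iid random variables on $[0,1]$. arXiv:0808.1669.

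[11] Nie, Z. and Wei, J. (2026). On Feige's conjecture. arXiv:2607.24528.

[12] Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415.
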